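# Condensation in scale-invariant learning near a nondegenerate minimum: the long-time law of the sharpest mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic theory predicts that, beyond a critical weight decay, the fluctuations of a scale-invariant model condense in its sharpest mode. This places the mode on its stability threshold, where the approximation is least reliable. We determine what the nonlinear discrete dynamics does there. We study stochastic gradient descent, with or without momentum, for one scale-invariant group started near a nondegenerate minimum with an isolated top curvature. The noise is Gaussian, is spread over many directions, and has total variance at most of the order of the decay per step $\gamma$. We let $\gamma\to0$ at finite angular step size. Away from the critical point, we prove the spectral equation of state and the condensation transition for times up to any fixed power of $1/\gamma$. Our main result is a closed formula for the time-averaged joint law of the condensed mode and the weight norm. For isotropic noise of total variance comparable to $\gamma$, it holds in dimensions $\gamma^{-1/2-c}\le D\le\gamma^{-3/2+c}$. The loss, the noise and the momentum enter the rescaled law through one explicit parameter, generically of order $\gamma D$. Its limits give a Gaussian condensate, a coherent period-two condensate, and a pulsed condensate that is absent at almost all times.

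**Keywords:** Stationary states; Condensation; Stochastic averaging; Machine learning.

## 1. Introduction

The thermodynamic description of normalized networks leaves a specific question at the stability threshold. Sadrtdinov et al. [1] obtained an ideal-gas law for the weight norm in a continuous-time approximation. Itin [2] corrected it for finite steps by coupling the norm to the variances of harmonic modes [3]. A mode that has reached the fraction $R$ of its threshold then has a temperature proportional to $1/(1-R)$. Beyond a critical decay $\gamma_c$, this theory puts a finite share of the fluctuations into the sharpest mode, as in the spherical model [4]. Itin notes that such a fluctuation could invalidate the approximation that predicts it. He also leaves open how a mode saturates near the threshold, and suggests a noisy period-doubling bifurcation as a candidate. Does the transition occur in the actual dynamics, and what is the distribution of the condensed mode?

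The question also concerns the meaning of equilibrium in normalized training. The angular step is often described as settling to a constant fixed by the hyperparameters [5], yet periodic behaviour is observed as well [6]. A norm balance fixes only the mean squared step and cannot distinguish these possibilities.

The leading motion at the edge of stability [7] is known. The top mode and the effective sharpness form a conservative oscillator [8, 9], the Toda oscillator of laser physics [10]. For noiseless gradient descent, Berthier [11] formally computes the slow drift of its energy, and Saether et al. [12] model its damping by weight decay. Triggiano [13] proves an averaging principle for the slow motion on a structured class of losses. With noise, Liao, Kolomvaki and Kyrillidis [14] couple SGD to a reduced model for a time comparable to one oscillation. They obtain the mean distance to the threshold under a decorrelation assumption.

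These results do not determine a long-time distribution. The oscillator conserves its energy, so the distribution is selected by smaller terms acting over many oscillations. They include the anharmonicity of the loss, the delay caused by momentum and the response of all other modes.

We work with one invariant group near a nondegenerate minimum, with small decay and high-dimensional Gaussian noise. The first result is that the harmonic equation of state and its transition hold for the nonlinear dynamics, outside a neighbourhood of the critical point (Theorem 1). The norm, rather than the anharmonicity, limits the top mode.

Our central result is the joint law of this mode and the norm (Theorem 2). It requires an effective dimension between $\gamma^{-1/2}$ and $\gamma^{-3/2}$, and noise in the top mode comparable to the strongest noise in any direction. The law belongs to an explicit one-parameter family. One member is the Gaussian law of the adaptive Nosé–Hoover thermostat [15]. The two ends of the family are a coherent and a pulsed state. To our knowledge, no such law has previously been derived for the discrete nonlinear dynamics.

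The proof combines a dimension-independent reduction to two variables with averaging over the oscillator, in the spirit of [16]. A coupling argument adapted from [17] prevents the dynamics from remaining beyond the threshold.

Section 2 defines the dynamics, and Section 3 states the results. Sections 4–7 prove them. Section 8 discusses their limits.

## 2. Stochastic dynamics near a minimum

**Update rule.** Let $w\in\mathbb R^{D+1}$, $u=|w|^2$ and $n=w/|w|$. The loss satisfies $L(cw)=L(w)$ for $c>0$. With momentum parameter $0\le\beta<1$, learning rate $\eta$ and decay per step $\gamma$,
$$
m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad w_{t+1}=(1-\gamma)w_t-\eta m_{t+1},\qquad g_t=\nabla L(w_t)+\frac{S(n_t)\xi_t}{|w_t|}. \tag{1}
$$
The stability threshold for the product of learning rate and curvature is
$$A=\frac{2(1+\beta)}{1-\beta}.$$

**Assumptions.** Fix $\beta$ and an arbitrarily large $K$, and let $\gamma\to0$. The dimension, the loss and the noise may depend on $\gamma$. Let $n_*$ be a unit vector and $\Pi$ the projection on $n_*^\perp$. For $\vartheta\in n_*^\perp$, put $n(\vartheta)=\vartheta+\sqrt{1-|\vartheta|^2}\,n_*$ and $U(\vartheta)=L(n(\vartheta))$.

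- **(A1) Loss.** On $|\vartheta|\le1/K$, the first five derivatives of $U$ have operator norm at most $K$, and $\nabla U(0)=0$. The Hessian $H=\nabla^2U(0)$ has orthonormal eigenvectors $e_k$ with eigenvalues $h_1=1$ and $1/K\le h_k\le1-1/K$ for $k\ge2$.
- **(A2) Noise.** The $\xi_t$ are independent $\mathcal N(0,\Sigma)$ vectors in $n_*^\perp$. The linear map $S(n)$ sends $n_*^\perp$ into $n^\perp$, and $S(n_*)=I$. The first two derivatives of $S(n(\vartheta))$ have operator norm at most $K$ on the same ball. With $\delta^2=\|\Sigma\|/\gamma$,
$$\operatorname{Tr}\Sigma\le K\gamma,\qquad \delta^2\le\gamma^{1/2+1/K},\qquad \Sigma\succeq\gamma^Ke_1e_1^\top .$$
- **(A3) Start.** We take $\eta=A$, $m_0=0$, $|n_0-n_*|\le K\sqrt\gamma$ and $1+1/K\le u_0\le K$.

The choices $h_1=1$ and $\eta=A$ only fix units, by the scaling symmetry of (1) [2]. The edge ratio of the top curvature at $n_*$ is then $R_t=1/u_t$.

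The number $\delta^{-2}$ is an effective dimension. Isotropic tangent noise is the case $\Sigma\propto I$, with $S(n)$ the rotation taking $n_*$ to $n$. If its trace is comparable to $\gamma$, then $\delta^{-2}\asymp D$.

**Spectral quantities.** Let $s_k=e_k\cdot\Sigma e_k$ and
$$
\varphi(u)=\frac{A^2}2\sum_{k\ge2}\frac{s_k}{u-h_k},\qquad \gamma_c=\varphi(1),\qquad \gamma_1=-\varphi'(1).
$$
The equation $\gamma u=\varphi(u)$ is the spectral equation of state of [2] with the top mode omitted. With $b=\frac12\nabla^3U(0)[e_1,e_1,\cdot\,]$, the anharmonicity enters through
$$
\alpha=\tfrac16\nabla^4U(0)[e_1,e_1,e_1,e_1]-2\,b\cdot H^{-1}b .
$$
This is the combination that governs a period-doubling bifurcation [18]. It vanishes for a Rayleigh quotient.

**Conventions.** Write $\varepsilon=\sqrt\gamma$, $\omega=\varepsilon+\delta$, $\ell=\log(1/\gamma)$, $M=\ell^2$ and $\sigma_t=(-1)^t$. Constants $c,C>0$ depend only on $K$, $\beta$ and fixed test functions. By (A2), $\omega^2\le\gamma^c\varepsilon$.

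An event has *overwhelming probability* if its complement has probability $O(\gamma^m)$ for every $m$. We write $\tilde O(a)$ for a quantity bounded by $a\ell^C$ with overwhelming probability. We consider only times up to $\gamma^{-K}$, so a union bound makes such estimates uniform over times and time windows. The average over a window is denoted by $\langle\cdot\rangle$.

**Exact recursions.** For a sequence $z$, let $\Delta_+z=z_{t+1}-z_t$, $\Delta_-z=z_t-z_{t-1}$ and
$$
\hat z_t=\frac{z_t-\beta z_{t-1}}{1-\beta},\qquad \mathcal Dz_t=\hat z_{t+1}-\hat z_t=\frac{\Delta_+z-\beta\Delta_-z}{1-\beta}.
$$
Set $w_{-1}=w_0/(1-\gamma)$. Eliminating $m$ from (1) gives
$$\mathcal Dw_t=-\gamma\hat w_t-Ag_t. \tag{2}$$
Take the inner product with $w_t$, which is orthogonal to $g_t$. With $q=\beta(1-\gamma)$, this gives
$$\Delta_+u-q\Delta_-u=|\Delta_+w|^2+q|\Delta_-w|^2-2\gamma(1-\beta)u. \tag{3}$$

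Write $X=\Pi w=pe_1+B$ with $B\perp e_1$. Suppose that so far $u\asymp1$ and $|X|,|\xi|\le a$, where $\varepsilon\le a\ll1$. Then $\Delta_\pm w=O(a)$ by (1), and $\Delta_\pm u=O(a^2)$ by (3). The component $w\cdot n_*=\sqrt{u-|X|^2}$ therefore has increments $O(a^2)$. Consequently,
$$
\mathcal Du=\frac{|\Delta_+X|^2+\beta|\Delta_-X|^2}{1-\beta}-2\gamma u+O(a^4), \tag{4}
$$
$$
\mathcal DX+\gamma\hat X=-Au^{-1/2}\big[F(X/\sqrt u)+\Pi S(n)\xi\big]. \tag{5}
$$
Here
$$
F(\vartheta)=\Pi\nabla L(n(\vartheta))=(I-\vartheta\vartheta^\top)\nabla U(\vartheta)=H\vartheta+F_2[\vartheta,\vartheta]+F_3[\vartheta,\vartheta,\vartheta]+O(|\vartheta|^4),
$$
with $F_2=\frac12\nabla^3U(0)$ and $F_3[\vartheta,\vartheta,\vartheta]=\frac16\nabla^4U(0)[\vartheta,\vartheta,\vartheta,\cdot\,]-(\vartheta\cdot H\vartheta)\vartheta$.

## 3. The equation of state and the law of the condensate

For $\gamma>\gamma_c$, define the rescaled amplitude and the rescaled distance to the threshold by
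$$
a_0^2=\frac{\gamma-\gamma_c}{A},\qquad \mathsf x_t=\frac{n_t\cdot e_1}{a_0},\qquad \mathsf y_t=\frac{1-R_t}{\sqrt2\,a_0}.
$$

**Theorem 1 (Equation of state and condensation).** *Assume (A1)–(A3). With overwhelming probability, the following holds uniformly for $\ell/\gamma\le t\le\gamma^{-K}$.*

*(i) If $\gamma_c\ge(1+1/K)\gamma$, then $u_t=u_*+o(1)$, where $u_*>1$ solves $\gamma u_*=\varphi(u_*)$. Moreover, $(n_t\cdot e_1)^2=o(\gamma)$.*

*(ii) If $\gamma_c\le(1-1/K)\gamma$, then $|1-R_t|+|n_t-n_*|\le C\sqrt\gamma\,\ell^4$ and*
$$|n_{t+1}-n_t|^2=\frac4A\big[\gamma_c+(\gamma-\gamma_c)\mathsf x_t^2\big]+o(\gamma). \tag{6}$$
*Over every window of at least $1/\gamma$ steps, $\langle\mathsf x^2\rangle=1+o(1)$.*

In case (ii), one mode thus carries the share $1-\gamma_c/\gamma$ of the mean squared step. Its mean square is $(\gamma-\gamma_c)/A$ to leading order, whatever its own noise and anharmonicity.

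The distribution depends on two rates, which we call *friction* and *heating*:
$$
\Gamma=2\Big[\gamma_c+\gamma_1-(\gamma-\gamma_c)\Big(\frac{16\beta}{(1-\beta)^2}+\alpha\Big)\Big],\qquad \nu=\frac{A^3s_1}{2(\gamma-\gamma_c)},\qquad \theta=\frac\Gamma\nu. \tag{7}
$$
Define the universal functions
$$
\mathcal E(x,y)=\frac{x^2+y^2-1}2-\log|x|,\qquad \Psi(E)=\int_0^E\frac{J(E')}{I(E')}\,dE',
$$
$$
J(E)=\iint_{x>0,\ \mathcal E\le E}\frac{dx\,dy}{x},\qquad I(E)=2\iint_{x>0,\ \mathcal E\le E}\frac{dx\,dy}{x^3}.
$$
The function $\Psi$ is increasing and bounded (Section 7).

**Theorem 2 (Law of the condensate).** *Assume (A1)–(A3), $\gamma_c\le(1-1/K)\gamma$, $s_1\ge\|\Sigma\|/K$ and $\delta^2\ge\gamma^{3/2-1/K}$. Let $\mu_\gamma$ be the empirical law of $(\mathsf x_t,\mathsf y_t)$ over a window of at least $\gamma^{-3/2}$ steps in $[\ell/\gamma,\gamma^{-K}]$. The following weak limits hold in probability.*

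*(i) If $\theta\to\theta_0\in\mathbb R$, then $\mu_\gamma$ converges to the probability law*
$$
\pi_{\theta_0}(dx\,dy)\ \propto\ \exp\Big(-\frac{x^2+y^2}2-\theta_0\,\Psi\big(\mathcal E(x,y)\big)\Big)\,dx\,dy. \tag{8}
$$

*(ii) If $\theta\to+\infty$, then $\mu_\gamma$ converges to equal point masses at $(\pm1,0)$.*

*(iii) If $\theta\to-\infty$, then the empirical law of $\mathsf x_t$ converges to the point mass at $0$, although $\langle\mathsf x^2\rangle\to1$.*

For isotropic noise with trace comparable to $\gamma$, we have $\nu\asymp1/D$ and $\theta\asymp\Gamma D$. Within the range of Theorem 2, this gives four regimes.

| Regime | Law of the top mode | Squared angular step |
|---|---|---|
| $\gamma D\to0$ | Gaussian, independent of the norm | fluctuates on the scale of its mean |
| $\gamma D\asymp1$ | the law (8) | fluctuates on the scale of its mean |
| $\gamma D\to\infty$, $\Gamma\ge c\gamma$ | coherent oscillation of period two | $4\gamma/A$ at almost all times |
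| $\gamma D\to\infty$, $\Gamma\le-c\gamma$ | rare pulses | $4\gamma_c/A$ at almost all times, with mean $4\gamma/A$ |

For finite $\theta_0$, the density (8) is even in $y$ and lies within constant factors of a Gaussian density. The edge ratio therefore exceeds one half of the time. In addition, the conditional variance of $x$ given $y$ stays bounded through the threshold. The harmonic divergence $1/(1-R)$ is absent.

Suppose that $\Lambda=16\beta/(1-\beta)^2+\alpha$ is positive. Then the friction changes sign at a second critical decay,
$$\gamma_p=\gamma_c+\frac{\gamma_c+\gamma_1}{\Lambda}.$$
The numerator is supplied entirely by the noise in the other modes. For $\beta=0.9$ and $\alpha=0$ the denominator is $1440$, so the coherent interval is narrow.

Part of this description extends to larger dimensions.

**Proposition 3 (Any polynomial dimension).** *Assume (A1)–(A3), $\gamma_c\le(1-1/K)\gamma$, $\delta^2\le\gamma^{1+1/K}$ and $|\Gamma|\ge\gamma/K$.*

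*(i) If $\Gamma<0$, the conclusion of Theorem 2(iii) holds for the same windows.*

*(ii) If $\Gamma>0$, the following holds with overwhelming probability. Whenever $\mathcal E(\mathsf x_s,\mathsf y_s)\le K$ at a time $s\ge\ell/\gamma$, we have $(|\mathsf x_t|,\mathsf y_t)=(1,0)+o(1)$ for all $s+\ell/\gamma\le t\le\gamma^{-K}$.*

## 4. Motion below the threshold

Extend $\xi_t$ to negative times. A *noise polynomial of degree $k\le3$* is a process
$$Q_t=\sum_{j_1,\dots,j_k\ge0}T_{j_1\dots j_k}[\xi_{t-j_1},\dots,\xi_{t-j_k}],$$
where the $T$ are deterministic multilinear maps with norms at most $Ce^{-c(j_1+\dots+j_k)}$. It may be scalar or vector valued.

**Lemma 4 (Concentration).** *With overwhelming probability, $|Q_t|\le C\varepsilon^k$. If $Q_t$ is scalar, then $Q_t-\mathbb EQ_t=\tilde O(\varepsilon^k\delta)$. Its mean is $O(\gamma)$ for $k=2$ and vanishes for odd $k$.*

*Proof.* Truncation at lag $\ell^2$ causes an error smaller than every power of $\gamma$. By Gaussian concentration, $|\xi_j|\le C\varepsilon$ with overwhelming probability. On the convex set where this holds for all retained $j$, the function $Q_t$ is $C\varepsilon^{k-1}$-Lipschitz. Apply Gaussian concentration to a Lipschitz extension, using $\|\Sigma\|^{1/2}=\varepsilon\delta$. The statements about the mean follow from $\operatorname{Tr}\Sigma\le K\gamma$ and symmetry. ∎

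For constant $u$, a mode of $\mathcal D+AH/u$ with curvature $h$ has the characteristic equation
$$\lambda^2-(1+\beta)(1-2h/u)\lambda+\beta=0. \tag{9}$$
For $k\ge2$ and $1-1/(2K)\le u\le C$, its roots lie uniformly inside the unit circle. Let $Z^u$ be the stationary solution of
$$(\mathcal D+AH/u)Z^u=-Au^{-1/2}\xi^\perp,$$
where $\perp$ removes the $e_1$ component. It is a noise polynomial of degree one.

The stationary increment of mode $k$ has variance $A^2\frac{1-\beta}{1+\beta}\frac{s_k}{u-h_k}$. This is the solution of its $2\times2$ Lyapunov equation [2, 3]. Hence
$$\mathbb E|\Delta_\pm Z^u|^2=4\varphi(u)/A. \tag{10}$$

**Lemma 5 (Subthreshold motion).** *Let $\tau_1$ be the first time at which $u_t\le1+\varepsilon M$. With overwhelming probability, $u_t\le C$ and $|X_t|\le C\varepsilon$ up to $\tau_1$. For $M/\varepsilon\le t<\tau_1$, in addition,*
$$p_t=o(\varepsilon),\qquad \mathcal Du_t=2\big(\varphi(u_t)-\gamma u_t\big)+o(\gamma). \tag{11}$$

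*Proof.* We argue by induction. Assume $|X_j|\le C_0\varepsilon$ and $u_j\le C_1$ at earlier times, so that $\Delta_\pm u=O(\gamma)$. Freezing $u$ at the value $u_t$, equation (5) reads
$$(\mathcal D+AH/u_t)X_j=-Au_t^{-1/2}\xi_j+O\big(\varepsilon^2+\varepsilon^3(t-j)\big).$$
By (9), the Green function of the left side at lag $i$ has norm at most $Ce^{-c\varepsilon Mi}$. The error term therefore contributes $O(\varepsilon/M)$ to $X_t$. The initial data contribute at most $C\varepsilon e^{-c\varepsilon Mt}$.

For fixed $u$, the noise contributes $Z^u$ in the bulk, up to a term with the same decay. In the top mode it contributes a Gaussian variable of variance $O(\varepsilon\delta^2/M)\le\gamma^c\varepsilon^2$. These processes have polynomially bounded derivatives in $u$. A union bound over a polynomially fine grid thus makes their estimates uniform in $u$.

It follows that $|X_t|\le C_0\varepsilon$ if $C_0$ is large. For $t\ge M/\varepsilon$, we obtain $X_j=Z_j^{u_t}+o(\varepsilon)$ for $j=t-1,t,t+1$. Equations (4) and (10) and Lemma 4 now give (11).

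During the first $M/\varepsilon$ steps, $u$ changes by $o(1)$. Afterwards, (11) makes $\hat u$ decrease whenever $u$ exceeds a constant independent of $C_0$ and $C_1$. Since $\hat u-u=O(\gamma)$, this closes the induction for large $C_1$. ∎

*Proof of Theorem 1(i).* The function $\varphi(u)-\gamma u$ has slope between $-C\gamma$ and $-\gamma$. Its zero therefore satisfies $u_*\ge1+c$. By (11), $\hat u$ moves towards $u_*$ at rate at least $2\gamma$, up to an error $o(\gamma)$ per step. Hence $\tau_1$ is never reached, and $u_t=u_*+o(1)$ from time $\ell/\gamma$ onwards. ∎

From now on we assume $\gamma_c\le(1-1/K)\gamma$. Then $a_0\asymp\varepsilon$, and (11) gives $\tau_1\asymp1/\gamma$.

## 5. Reduction to two variables

Put $v=u-1$. Let $\tau_2$ be the first time after $\tau_1$ at which $|X|+|v|>\varepsilon M^3$. Throughout this section, $\tau_1\le t<\tau_2$. Thus $X,v=\tilde O(\varepsilon)$ and $\Delta_\pm v=\tilde O(\varepsilon^2)$. By Lemma 5, these bounds also hold for any polylogarithmic number of steps before $\tau_1$.

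### 5.1 Negligible terms

Let $\mathcal F_t=\sigma(\xi_j:j<t)$. We call a sequence *negligible* if it is the sum of two parts:

- a remainder $\tilde O(\varepsilon^2\omega^2)$;
- an $\mathcal F_{t+1}$-measurable term bounded by $\varepsilon^2\delta\ell^C$, with zero conditional mean given $\mathcal F_{t-\ell^C}$.

Gaussian terms are truncated at their high-probability bounds and recentred. Their coefficients are cut off outside the region above. With overwhelming probability, this changes only the remainder. We write $\simeq$ for equality up to a negligible sequence.

Let $c_t=\tilde O(1)$ be adapted, and suppose that $c_t$ or $\sigma_tc_t$ has increments $\tilde O(\omega)$. Multiplication by $c_t$ preserves negligibility. Indeed, replacing $c_t$ by its value $\ell^C$ steps earlier, with the appropriate sign, changes the centred part by $\tilde O(\varepsilon^2\delta\omega)$.

Suppose that $\sigma_tp_t$ has increments $\tilde O(\varepsilon\omega)$, as we show below. The same argument and Lemma 4 then give the following rule. *In a product of total degree two or three in $p$, $v$ and the noise, a scalar noise polynomial may be replaced by its mean.*

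### 5.2 The normal form

Let
$$\Omega=\sqrt{2A(\gamma-\gamma_c)},\qquad \mathcal V(x,y)=(-xy,\ x^2-1).$$
We also regard $\mathcal V$ as a derivation. It satisfies $\mathcal V\mathcal E=0$.

**Lemma 6 (Normal form).** *There is an adapted process $z_t=(x_t,y_t)=(\sigma_t\mathsf x_t,\mathsf y_t)+\tilde O(\omega)$ such that*
$$
z_{t+1}-z_t=\Omega\mathcal V(z_t)+Y(z_t)+\sigma_tW(z_t)+\sqrt{2\nu}\,\zeta_t\,(1,0)+r_t/\varepsilon. \tag{12}
$$
*Here $\zeta_t=\sigma_te_1\cdot\xi_t/\sqrt{s_1}$, the sequence $r_t$ is negligible, and $Y=Y_0-\frac\beta{1-\beta}\Omega^2(D\mathcal V)\mathcal V$ with*
$$
Y_0=\Big((\gamma-\gamma_c)(\alpha-1)x^3+xP(y),\ \ -2(\gamma+\gamma_1)y-4(\gamma-\gamma_c)x^2y\Big).
$$
*The polynomials $P$ and $W$ have bounded degree and deterministic coefficients of size $O(\gamma)$.*

*Proof.* Expanding (5) gives
$$
(\mathcal D+AH)X=-A\xi+A\big(vHX-F_2[X,X]\big)+N_3+N_\xi+\tilde O(\varepsilon^4), \tag{13}
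$$
where
$$
N_3=-\gamma\hat X-A\big(v^2HX-\tfrac32vF_2[X,X]+F_3[X,X,X]\big),
$$
$$
N_\xi=-A\big(u^{-1/2}\Pi S(n)-I\big)\xi=A\big(\tfrac12v\xi-S'[X]\xi\big)+\tilde O(\varepsilon^3).
$$
Here $S'$ is the derivative of $\Pi S(n(\vartheta))$ at zero. The component $e_1\cdot N_\xi$ is a martingale difference of size $\tilde O(\varepsilon^2\delta)$, so it is negligible.

Let $\tilde p=\sigma p$. Since $(1-\beta)A=2(1+\beta)$, every sequence $p$ satisfies
$$\mathcal D(\sigma p)=-\sigma(\mathcal D+A)p. \tag{14}$$
By (13), $\mathcal D\tilde p=\tilde O(\varepsilon\omega)$. Summing a geometric series gives $\Delta_\pm\tilde p=\tilde O(\varepsilon\omega)$.

*Step 1: the bulk.* Write $Z=Z^1$ and $Z'=\partial_uZ^u|_{u=1}$. Applying the bulk Green function to (13) first gives $B=Z+\tilde O(\varepsilon^2)$. Insert this in the quadratic terms. For $j\le\ell^2$, use $p_{t-j}=(-1)^jp_t+\tilde O(\varepsilon\omega)$ and $v_{t-j}=v_t+\tilde O(\varepsilon^2)$. The Green function sums to $(AH)^{-1}$, so
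$$
B=Z+vZ'-p^2H^{-1}b^\perp+pQ_1+Q_2+\tilde O(\varepsilon^2\omega). \tag{15}
$$
Here $Q_k$ is a vector noise polynomial of degree $k$.

*Step 2: the top mode.* Let $f=e_1\cdot b$ and $m_2=\mathbb E\,e_1\cdot F_2[Z,Z]=O(\gamma)$. The following symbols denote linear combinations with bounded deterministic coefficients, which may change from line to line:

- $P_2$ combines $v^2$ and $\gamma$;
- $P_{\rm ev}$ combines $p^2v$, $v^3$ and $\gamma v$;
- $P_{\rm od}$ combines $p^3$, $pv^2$ and $\gamma p$.

By the symmetry of $\nabla^3U(0)$,
$$e_1\cdot F_2[X,X]=fp^2+2p\,b\cdot B+e_1\cdot F_2[B,B].$$
Insert (15) and replace noise polynomials by their means. Using also $\hat p=Ap/2+\tilde O(\varepsilon\omega)$, we obtain
$$
\begin{aligned}
p\,b\cdot B&\simeq-(b^\perp\cdot H^{-1}b^\perp)\,p^3+pP_2,\\
e_1\cdot F_2[B,B]&\simeq m_2+pP_2+P_{\rm ev},\\
e_1\cdot N_3&\simeq-A\,e_1\cdot F_3[e_1,e_1,e_1]\,p^3+pP_2+P_{\rm ev}.
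\end{aligned}
$$
By definition, $e_1\cdot F_3[e_1,e_1,e_1]-2b^\perp\cdot H^{-1}b^\perp=\alpha-1+2f^2$. Therefore
$$
(\mathcal D+A)p\simeq-Ae_1\cdot\xi+A(vp-fp^2-m_2)-A(\alpha-1+2f^2)p^3+pP_2+P_{\rm ev}. \tag{16}
$$
By (14), this also gives
$$
\tilde p\,\mathcal D\tilde p\simeq-Ap(vp-fp^2-m_2),\qquad \mathcal D(p^2)=2\tilde p\,\mathcal D\tilde p+\tilde O(\varepsilon^2\omega^2). \tag{17}
$$

Define $a=\sigma(p+fp^2+m_2)$. By (14),
$$\mathcal Da=-\sigma\big[(\mathcal D+A)p+A(fp^2+m_2)+f\mathcal D(p^2)\big].$$
Inserting (16) and (17) cancels the terms $fp^2+m_2$ and $2f^2p^3$. This leaves
$$
\mathcal Da\simeq A\sigma e_1\cdot\xi-Ava+A(\alpha-1)a^3+aP_2+\sigma P_{\rm ev}. \tag{18}
$$

*Step 3: the norm.* We have $(\Delta_\pm p)^2=(2\tilde p\pm\Delta_\pm\tilde p)^2$. By (17), the contribution of the top mode to (4) is
$$2Ap^2+4\tilde p\,\mathcal D\tilde p+\tilde O(\varepsilon^2\omega^2)\simeq2Aa^2-4Aa^2v+P_{\rm od}.$$

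In (15), the increments of $p^2$ are $\tilde O(\varepsilon^2\omega)$. Hence
$$\Delta_\pm B=\Delta_\pm Z+v\Delta_\pm Z'+pQ_1'+Q_2'+\tilde O(\varepsilon^2\omega),$$
with new noise polynomials $Q'_k$. Square this and use (10) together with its derivative in $u$. The bulk contribution to (4) is $\simeq2\gamma_c-2\gamma_1v+P_{\rm od}$. Thus
$$
\mathcal Dv\simeq2A(a^2-a_0^2)-2(\gamma+\gamma_1)v-4Aa^2v+P_{\rm od}. \tag{19}
$$
In $P_{\rm ev}$ and $P_{\rm od}$ we may replace $p$ by $\sigma a$, at a cost $\tilde O(\varepsilon^4)$. The last terms of (18) and (19) are therefore $\sigma$ times polynomials in $(a,v)$.

*Step 4: the memory.* Let $\chi=(a/a_0,\ v/(\sqrt2a_0))$. Equations (18) and (19) say that $\mathcal D\chi$ equals the right side of (12), with $z$ replaced by $\chi$ and $Y$ by $Y_0$.

Set $z=\hat\chi$, so that $z_{t+1}-z_t=\mathcal D\chi_t$. Up to an error smaller than every power of $\gamma$,
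$$\chi_t=z_t-\beta\sum_{0\le j\le\ell^2}\beta^j\mathcal D\chi_{t-1-j}.$$
Consequently,
$$\chi_t=z_t-\frac\beta{1-\beta}\Omega\mathcal V(z_t)+\Xi_t+\tilde O(\varepsilon\omega),$$
where $\Xi_t=\tilde O(\delta)$ is linear in the recent $\zeta_j$.

Expand $\Omega\mathcal V(\chi_t)$ around $z_t$. This produces the stated correction to $Y_0$, an error $\tilde O(\varepsilon\omega^2)$, and the term $\Omega D\mathcal V(z_t)\Xi_t$. The last term is a negligible sequence divided by $\varepsilon$. Replacing $\chi$ by $z$ in $Y_0$ and $W$ costs $\tilde O(\varepsilon^2\omega)$. This proves (12). ∎

### 5.3 Fast and slow balances

A *test function* is a smooth deterministic function whose derivatives of each fixed order are $\tilde O(1)$ in the region considered. It may depend on $\gamma$. For a window $[s,s+N)$, write $[f]=f(z_{s+N})-f(z_s)$. Define
$$\psi=e^{-x^2-y^2},\qquad G=x^2\psi=e^{-2\mathcal E-1}\in[0,1/e].$$

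**Lemma 7 (Balances).** *For every test function $f$,*
$$[f]=N\Omega\langle\mathcal Vf\rangle+\tilde O\big(N\omega^2+\delta\sqrt N\big). \tag{20}$$
*Let $k$ be a test function on $[0,1/e]$, and put $j=k'$. Then*
$$
[k(G)]=2N\Big(\nu\big\langle(j+2Gj')\psi-G(3j+2Gj')\big\rangle+\Gamma\langle Gjy^2\rangle\Big)+\tilde O\Big(\frac{N\omega^4}\varepsilon+\delta\sqrt N+\frac{\omega^2}\varepsilon\Big). \tag{21}
$$

*Proof.* The increments of $z$ are $\tilde O(\omega)$. Expand $f$ to second order along (12), and sum over the window.

The alternating term contributes $\tilde O(N\gamma\omega+\gamma)$, by pairing consecutive times. The terms linear in $\zeta_t$ or in $\zeta_t^2-1$ are martingale differences. The sequence $\nabla f(z_t)\cdot r_t$ is negligible. Split its centred part into residue classes modulo the lag, and apply the Azuma–Hoeffding inequality to each class and to the martingale differences. The result is
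$$
[f]=N\big\langle\Omega\mathcal Vf+Y\cdot\nabla f+\tfrac12\Omega^2\nabla^2f[\mathcal V,\mathcal V]+\nu\partial_x^2f\big\rangle+\tilde O\big(N\omega^3+\delta\sqrt N+\gamma\big). \tag{22}
$$
This implies (20).

Now take $f=k(G)$, so that $\mathcal Vf=0$. Applying $\mathcal V$ once more gives $\nabla^2f[\mathcal V,\mathcal V]=-\nabla f\cdot(D\mathcal V)\mathcal V$. Since $\frac12+\frac\beta{1-\beta}=\frac A4$, the second and third terms in (22) combine into $Y_*\cdot\nabla f$, where
$$
Y_*=Y_0-\tfrac12A^2(\gamma-\gamma_c)(D\mathcal V)\mathcal V,\qquad (D\mathcal V)\mathcal V=(xy^2-x^3+x,\ -2x^2y).
$$
Thus $Y_*=(c_1x^3+x\tilde P(y),\ -c_2y+c_3x^2y)$, with a polynomial $\tilde P$ and
$$
c_1=(\gamma-\gamma_c)\big(\alpha-1+\tfrac12A^2\big),\qquad c_2=2(\gamma+\gamma_1),\qquad c_3=(\gamma-\gamma_c)(A^2-4).
$$
It follows that $Y_*\cdot\nabla\mathcal E=(x^2-1)(c_1x^2+\tilde P)+y^2(c_3x^2-c_2)$. Now use
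$$
(x^2-1)\tilde P=\mathcal V\!\int_0^y\!\tilde P,\qquad x^2y^2=y^2+\mathcal V\big(\tfrac13y^3\big),\qquad x^2(x^2-1)=2y^2+\mathcal V\big(x^2y+\tfrac23y^3\big).
$$
Since $A^2-4=16\beta/(1-\beta)^2$, we have $2c_1+c_3-c_2=-\Gamma$. Hence
$$Y_*\cdot\nabla\mathcal E=-\Gamma y^2+\mathcal VQ, \tag{23}$$
where $Q$ is a polynomial with coefficients $O(\gamma)$. Therefore $Y_*\cdot\nabla f=2\Gamma Gjy^2-2\mathcal V(GjQ)$.

Direct differentiation also gives
$$
\partial_x^2f=2\big[(j+2Gj')\psi-G(3j+2Gj')\big]+\mathcal V\big(4yG(j+Gj')\big). \tag{24}
$$
In (22), both terms of the form $\mathcal V(\cdot)$ carry coefficients $O(\omega^2)$. Bounding their averages by (20) yields (21). ∎

## 6. Confinement at the threshold

It remains to show that $\tau_2$ is not reached. The noise may be far smaller than the remainder in (12), so we first return to the original dynamics.

**Lemma 8 (No quiet supercritical interval).** *Fix constants $c,C$, a time $s$ and $N\asymp1/\varepsilon$. The following event has probability $O(\gamma^m)$ for every $m$: we have $1-C\varepsilon M\le u_s\le1-c\varepsilon M$, and for $s\le t\le s+N$,*
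$$w_t\cdot n_*>0,\qquad |X_t|\le C\varepsilon\sqrt M,\qquad |\xi_t|\le C\varepsilon,\qquad |u_t-u_s|\le C\varepsilon.$$

*Proof.* By (A2), we may write $\xi_s=\xi'+\gamma^{K/2}\zeta e_1$, with a standard normal $\zeta$ independent of $\xi'$. Condition on everything except $\zeta$. Suppose that two values $\zeta,\zeta'$ both produce the event, and let $d_t$ be the difference of the two trajectories.

Then $d_s=0$, and $d_{s+1}$ is a multiple of $S(n_s)e_1=e_1+o(1)$ with size comparable to $\gamma^{K/2}|\zeta-\zeta'|$. Extend $H$ by $Hn_*=0$. On the segment between the two trajectories, the Jacobian of $g_t$ is $H/u_s+O(\varepsilon\sqrt M)$. By (2), for $t>s$,
$$(\mathcal D+AH/u_s)d_t=O(\varepsilon\sqrt M)\big(|d_t|+|d_{t-1}|\big).$$

By (9), the top mode has one root of modulus at least $1+c'\varepsilon M$. Its other root, and all bulk roots, lie uniformly inside the unit circle. The radial roots are $1$ and $\beta$. There is therefore a norm on $(d_t,d_{t-1})$ in which the complement of the unstable direction does not expand. It is constructed on $2\times2$ blocks, so it is equivalent to the Euclidean norm uniformly in $D$.

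Let $\kappa_t$ and $\rho_t$ be the sizes of the unstable component and of its complement. Then
$$
\kappa_{t+1}\ge(1+c'\varepsilon M)\kappa_t-C\varepsilon\sqrt M(\kappa_t+\rho_t),\qquad \rho_{t+1}\le\rho_t+C\varepsilon\sqrt M(\kappa_t+\rho_t).
$$
Initially $\rho_{s+1}\le C_1\kappa_{s+1}$. Since $M\gg\sqrt M$, this inequality persists, and $\kappa$ grows by at least $1+c'\varepsilon M/2$ per step.

Both trajectories stay bounded, so $|\zeta-\zeta'|\le C\gamma^{-K/2}e^{-c''M}$. The admissible values of $\zeta$ thus lie in an interval of this length. The claim follows from $M=\ell^2$. ∎

*Proof of Theorem 1(ii).* We first show that $y_t\ge-2M$ before $\tau_2$. The second component of (12) gives
$$y_{t+1}-y_t=\Omega\big(x_t^2-1+o(1)\big). \tag{25}$$
Suppose that $y$ falls below $-2M$. Consider the interval since its last visit to $[-M,\infty)$, and divide it into blocks of $\lceil1/\Omega\rceil$ steps. By (25), $y$ can fall by at most $O(1)$ in the final incomplete block. It therefore has a net decrease over some complete block. On that block, $\langle x^2\rangle\le2$, and $y$ varies by $O(1)$.

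Let $\bar x$ be the maximum of $|x|$ on the block, and suppose $\bar x\ge1$. Apply (20) with $f=x$, for which the error within the block is $o(1)$. It shows that $|x|\ge\bar x/2$ for at least $c/(M\Omega)$ steps adjacent to the maximum. Hence $\bar x\le C\sqrt M$.

Since $B=Z+\tilde O(\varepsilon^2)$, the event of Lemma 8 occurs on this block. A union bound over its starting time excludes this. Thus $y_t\ge-2M$.

Next, let $f=x^2+(y-1)^2$, so that $\mathcal Vf=2-2y-2x^2$. Where $y\ge-2M$ and $f\ge M^4$, we have $\mathcal Vf\le-1$. On any window spent in this set, (20) gives
$$[f]\le-\tfrac12N\Omega+\tilde O(\delta\sqrt N)\le\tilde O(\delta^2/\varepsilon)=o(1).$$
At time $\tau_1$ we have $f=O(M^2)$. Hence $f\le M^4+1$ up to and including $\tau_2$, and so $|X|+|v|\le C\varepsilon M^2$. This contradicts the definition of $\tau_2$ unless $\tau_2>\gamma^{-K}$.

Summing (25) gives $\langle x^2\rangle=1+o(1)$. Finally, (10) and (15) give $|\Delta_+X|^2=4p^2+4\gamma_c/A+o(\gamma)$, which is (6). ∎

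## 7. Identification of the law

*Proof of Theorem 2.* The extra hypotheses give $\nu\asymp\delta^2$ and $\omega^4/\varepsilon\le\gamma^c\nu$. For $N\ge\gamma^{-3/2}$, Lemma 7 therefore gives
$$\langle\mathcal Vf\rangle=O(\gamma^c), \tag{26}$$
$$\big\langle(j+2Gj')\psi-G(3j+2Gj')\big\rangle+\theta\langle Gjy^2\rangle=O(\gamma^c). \tag{27}$$
By Borel–Cantelli, every subsequence has a further subsequence along which these estimates hold almost surely, for a countable dense family of test functions and for those named below. We argue along such a subsequence.

The variable $x_t$ changes by $o(1)$ per step, while $\mathsf x_t=\sigma_tx_t+o(1)$. Hence $\mu_\gamma$ is asymptotically even in its first variable. It suffices to identify the empirical law of $(|x_t|,y_t)$.

*Step 1: tightness when $\theta$ is bounded below.* Take $j=(G+M^{-24})^{-1/4}$. Then $j+2Gj'\ge j/2$ and $3j+2Gj'\le3j$. The function $Gj(1+y^2)$ is bounded. Equation (27) gives
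$$\langle j\psi\rangle+\max(\theta,0)\langle Gjy^2\rangle\le C. \tag{28}$$

Let $\Phi(y)=\int_0^ye^{-s^2}ds$. Apply (26) to $f=je^{-x^2}\Phi(y)$, recalling that $\mathcal VG=0$. This gives
$$2\big\langle jx^2e^{-x^2}y\Phi(y)\big\rangle=\big\langle j(1-x^2)\psi\big\rangle+o(1)\le C. \tag{29}$$
Applying (26) to $f=\sqrt j\,e^{-x^2}y$ gives
$$\big\langle\sqrt j\,e^{-x^2}\big\rangle=\big\langle\sqrt j\,x^2e^{-x^2}(1+2y^2)\big\rangle+o(1).$$

For $|y|\le1$, the integrand on the right is bounded. For $|y|>1$, we use $1+|y|\le C\sqrt j$, which holds because $|y|\le CM^2$ and $(1+|y|)G^{1/8}$ is bounded. The integrand is then at most a constant times the integrand on the left of (29). Hence $\langle\sqrt j\,e^{-x^2}\rangle\le C$.

Combine this with $\langle x^2\rangle\le2$. For any $\rho>0$, the fraction of time with $G\le G_0$ is at most
$$2\rho^{-2}+Ce^{\rho^2}\big(G_0+M^{-24}\big)^{1/8}.$$
The sets $\{G\ge G_0\}$ are compact in $\{x\ne0\}$. The empirical laws of $(|x|,y)$ are therefore tight in $\{x>0\}$.

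*Step 2: the orbits.* In the coordinates $(\log x,y)$, the field $\mathcal V$ is Hamiltonian, with strictly convex energy $\mathcal E$ and area element $dx\,dy/x$. The level $\mathcal E=0$ is the fixed point $(1,0)$. Each level $E>0$ is one periodic orbit, with period $\mathcal T(E)$. By (26), every vague limit $\mu$ on $\{x>0\}$ is invariant under this flow. It is thus a mixture of time averages over orbits.

Let $\oint$ denote the time integral over one period. Apply Green's formula to the fields $y\partial_y$ and $(x-1/x)\partial_x$, whose divergences with respect to the area element are $1$ and $2x^{-2}$. This gives
$$\oint y^2=J,\qquad \oint(x-1/x)^2=I.$$
We also have $\oint(x^2-1)=0$ and $I'=2\oint x^{-2}$. Therefore
$$I=\oint(x^{-2}-1),\qquad \oint(1+x^{-2})=I'-I,\qquad I'\ge2I. \tag{30}$$
In particular, $I$ grows at least as $e^{2E}$, whereas $J=O((1+E)^{3/2})$. Since $J/I\to1/2$ as $E\to0$, the function $\Psi$ is bounded.

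*Step 3: finite $\theta_0$.* Let $g=g(\mathcal E)$, where $h=g'$ is smooth with compact support in $[0,\infty)$. Writing $g=k(G)$ gives $h=-2Gj$. Equations (24), (26) and (27) then yield
$$\int\big(\partial_x^2g-\theta_0hy^2\big)\,d\mu=0,\qquad \partial_x^2g=h'(x-1/x)^2+h(1+x^{-2}). \tag{31}$$

On $E>0$, let $\varrho$ be the distribution of $\mathcal E$ under $\mu$, divided by $\mathcal T$. For $h$ supported in $(0,\infty)$, averaging (31) over orbits and using (30) gives
$$\int\Big[(Ih)'-\Big(1+\theta_0\frac JI\Big)Ih\Big]\,d\varrho=0.$$
Thus $\varrho'=-(1+\theta_0J/I)\varrho$ in the sense of distributions. Hence $\varrho$ is a multiple of $e^{-E-\theta_0\Psi(E)}dE$.

Now take $h(0)=1$. The part of $\mu$ with $E>0$ still contributes zero to (31), because $I(0)=0$. An atom at $(1,0)$ would contribute twice its mass, so there is no atom. Finally, $e^{-\mathcal E}dx\,dy/x$ is proportional to $e^{-(x^2+y^2)/2}dx\,dy$. This proves (i).

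*Step 4: $\theta\to+\infty$.* By (28), the probability measure $\mu$ is supported on $y=0$. Invariance forces $x=1$, which proves (ii).

*Step 5: $\theta\to-\infty$.* With $j=1$, (27) gives $\langle Gy^2\rangle\to0$. Every vague limit $\mu$ is therefore a multiple of the point mass at $(1,0)$.

Choose $j\ge0$ that vanishes near $G=0$ and equals one near $G=1/e$. The first term of (27) then tends to $-2\mu(\{(1,0)\})/e$, and the second is nonpositive. Hence $\mu=0$. The fraction of time spent in any compact subset of $\{x\ne0\}$ thus tends to zero.

The identity in (29), with $j=1$, gives $\langle x^2e^{-x^2}y\Phi(y)\rangle\le1$ for small $\gamma$. For fixed $\kappa>0$, the set $\{\kappa\le|x|\le1/\kappa,\ |y|\ge\rho\}$ therefore has empirical mass at most $C_\kappa/\rho$ for $\rho\ge1$. The corresponding set with $|y|\le\rho$ is compact, so its mass tends to zero. The set $\{|x|>1/\kappa\}$ has mass at most $2\kappa^2$. Letting $\rho\to\infty$ and then $\kappa\to0$ proves (iii). ∎

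*Proof of Proposition 3.* Now $\omega\asymp\varepsilon$ and $\nu\le C\delta^2\le C\gamma^{1+1/K}$. Fix a band $E_1\le\mathcal E\le E_2$, with $0<E_1<E_2$.

The orbit average of $y^2$ is bounded below on this band. Integrating along the periodic orbits gives a smooth $f$ with $y^2+\mathcal Vf\ge c$ there. Apply (20) to this $f$, and apply (21) with $k(G)=\mathcal E$ on the band. For every window spent in the band, we obtain
$$\operatorname{sgn}(\Gamma)\,[\mathcal E]\le-c\gamma N+o(1). \tag{32}$$
Near the band, $\mathcal E$ changes by $o(1)$ per step.

If $\Gamma<0$, (32) forbids a downward crossing of any fixed band. At time $\tau_1$ we have $\mathcal E\ge cM^2$. Hence $\mathcal E\to\infty$ uniformly at all later times. The last paragraph of Step 5 uses only this fact, (26) and $\langle x^2\rangle\le2$, all of which hold here. This proves (i).

If $\Gamma>0$, take $E_2=K+2$. By (32), the process leaves the band through its lower edge within $O(1/\gamma)$ steps. It cannot subsequently rise to $2E_1$. Since $E_1$ is arbitrary, this proves (ii). ∎

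## 8. Discussion

The harmonic theory makes two predictions that behave differently in the regime studied here. Its equation of state and condensate share are correct, because they follow from the norm balance and from modes that remain far from the threshold. Its description of the top mode as an oscillator at a fixed subcritical $R$ fails. For finite $\theta$, the harmonic gap $1-R$ is of order $\delta^2$, while the actual fluctuations of $R$ have the larger order $\sqrt\gamma$.

The saturation mechanism also differs from that of a period-doubling bifurcation at fixed step size. There, the sign of the cubic coefficient decides whether a small oscillation is stable. Here the norm confines the mode for either sign. The cubic coefficient affects only the friction $\Gamma$, together with the momentum and the response of the bulk.

By (6), the mean squared angular step is the same throughout the condensed phase. A constant step, a randomly fluctuating step and a pulsed step are all compatible with this mean. The parameter $\theta$ selects among them.

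**Limitations.** The results concern one invariant group with Gaussian noise, started near a minimum that has no flat directions and a simple, isolated top curvature. They describe time averages over polynomially long windows. They do not describe a global invariant measure, which would depend on the loss far from the minimum.

The critical window $\gamma\approx\gamma_c$ and effective dimensions below $\gamma^{-1/2}$ are excluded. Above effective dimension $\gamma^{-3/2}$, the coherent state is shown only to attract states of bounded energy. The constants depend on $\beta$ and have not been estimated, and we report no simulations. In particular, we do not claim a quantitative account of the network measurements in [2]. The pulses found here have small angular amplitude, and we do not identify them with the large destabilizations in [6].

**Open questions.** (1) *What replaces (8) when several modes condense?* The proof uses the conserved energy of a planar oscillator, for which we have no counterpart with several modes. (2) *How do flat directions change the law?* Motion along a manifold of minima can change the spectrum on the time scale $1/\gamma$, on which the friction also acts.
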